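\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\calM{\mathcal{M}}
\def\calQ{\mathcal{Q}}

\title{Sampling Probabilities for Clustering:\\ One2all from One Point and Two Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering costs of a large data set can be estimated from a small weighted sample. The one2all theorem of Cohen, Chechik, and Kaplan shows that probabilities computed from a single set $M$ of centroids serve every set $Q$ whose cost is not much lower than that of $M$. Its original proof splits into three cases and uses weighted medians. A shorter argument, known from sensitivity sampling, sums triangle inequalities over a cluster.

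We prove the theorem, with its exact constants, without either device. By pigeonhole, each cluster of $M$ contains a point that is close to both $M$ and $Q$, and two triangles then give the bound. The proof needs only that no side of a triangle exceeds a fixed multiple of the longer of the other two. We show that under this weaker hypothesis the constants are optimal, and that one triangle does not suffice.
\end{abstract}

\section{Introduction}

In centroid-based clustering, a few representatives stand in for a finite set $X$ of data points with weights $w_x>0$. The points lie in a \emph{relaxed metric space} $(\calM,d)$: distances are nonnegative and symmetric, and for some $\rho\ge1$,
\begin{equation}\label{sum:eq}
d_{ac}\le\rho\,(d_{ab}+d_{bc})\qquad\text{for all } a,b,c\in\calM .
\end{equation}
Metrics have $\rho=1$, and the squared distances of $k$-means have $\rho=2$. A finite nonempty set $Q\subset\calM$ of \emph{centroids} has \emph{cost}
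\[
V(Q)=\sum_{x\in X}w_xd_{xQ},\qquad\text{where } d_{xQ}=\min_{q\in Q}d_{xq}.
\]

To estimate $V(Q)$ for many $Q$ from one sample, we need to bound the share of the cost that each point can carry. The one2all theorem \cite[Theorem~3.1]{CCK18} does so using one reference set $M$. The bound involves only the point's share of the cost of $M$ and its share of the weight of its cluster. The proof in \cite{CCK18} introduces the weighted median radius of each cluster and treats three cases in three lemmas.

Bounds of this kind also appear in the coreset literature, where the largest share of a point is its \emph{sensitivity} \cite{LS10}. Varadarajan and Xiao \cite[Theorems~7 and~9]{VX12} simplified the analysis of \cite{LS10} by an averaging argument. Versions for approximate solutions are in \cite[Lemma~3.7]{BFL16} and \cite[Lemma~2.2]{BLK17}, and the same averaging step is used in recent work \cite{BV26,PSS26}. These results are not phrased as the one2all theorem, but their argument proves it, even with a better constant. It is the simplest earlier proof that we know of, and we take it as our point of comparison.

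\subsection*{Contribution Overview}

Our proof uses only the following consequence of \eqref{sum:eq}, known as an inframetric inequality \cite{FLV08}:
\begin{equation}\label{max:eq}
d_{ac}\le 2\rho\max\{d_{ab},d_{bc}\}\qquad\text{for all } a,b,c\in\calM .
\end{equation}
To bound the distance from $x$ to $Q$, we first find one point $y$ in the cluster of $x$ that is close both to the cluster's centroid $m$ and to some $q\in Q$. This step uses no triangle inequality. We then apply \eqref{max:eq} twice along the path $x,m,y,q$. The result is the one2all formula, term by term.

The averaging argument follows such a path through every point of the cluster and adds up the resulting inequalities. Choosing the point first leaves just two triangles, and the triangle inequality no longer needs to be additive or to be extended to sets. Since the averaging argument is already short, the saving in length is modest, but the number of triangles cannot be reduced further.

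The idea of joining two centers through a data point close to both is not new. The closest instance we know is due to Chechik, Cohen, and Kaplan \cite[Lemma~4.5]{CCK15}, who intersect two median balls within a case analysis for a single centroid in a metric space. What we add is the choice of one radius, read off the two costs, for which this idea proves the whole theorem without medians or cases.

Section~\ref{pps:sec} recalls the sampling framework. Section~\ref{thm:sec} states the theorem and its corollaries. Section~\ref{proof:sec} gives the proof and compares it with averaging. Section~\ref{tight:sec}, on which the proof does not depend, gives the two tightness results.

\section{Multi-objective pps samples}\label{pps:sec}

For $Q$ with $V(Q)>0$, the \emph{probability-proportional-to-size} (pps) base probabilities are the cost shares
\[
\psi^{(Q)}_x=\frac{w_xd_{xQ}}{V(Q)}\le 1 .
\]
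Suppose each $x$ is placed in a sample $S$ independently, with a positive probability $p_x\ge\min\{1,\epsilon^{-2}\psi_x^{(Q)}\}$. Then $\sum_{x\in S}w_xd_{xQ}/p_x$ is an unbiased estimate of $V(Q)$. Each point adds $(1/p_x-1)(w_xd_{xQ})^2\le\epsilon^2V(Q)\,w_xd_{xQ}$ to its variance, so the standard deviation is at most $\epsilon V(Q)$.

A \emph{multi-objective} sample \cite{Cohen15} gives this guarantee for each member of a family $\calQ$ by using $\sup_{Q\in\calQ}\psi^{(Q)}_x$ in place of $\psi_x^{(Q)}$. An expected size of at most $\epsilon^{-2}h(\calQ)$ then suffices, where
\[
h(\calQ)=\sum_{x\in X}\sup_{Q\in\calQ}\psi^{(Q)}_x
\]
is the \emph{overhead} of the family.

\section{The one2all probabilities}\label{thm:sec}

Let $M$ be a set of centroids with $V(M)>0$. Assign each point of $X$ to a nearest centroid in $M$, breaking ties arbitrarily. Write $X_m$ for the cluster assigned to $m$ and $w(X_m)$ for its total weight. Thus $d_{xm}=d_{xM}$ for all $x\in X_m$. The \emph{one2all base probability} of $x\in X_m$ is
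\begin{equation}\label{pi:eq}
\pi^{(M)}_x=\min\left\{1,\ \max\left\{2\rho\,\frac{w_xd_{xM}}{V(M)},\ 8\rho^2\frac{w_x}{w(X_m)}\right\}\right\}.
\end{equation}

\begin{theorem}[one2all \cite{CCK18}]\label{main:thm}
Let $X$ be a weighted set of points in a relaxed metric space with parameter $\rho$, and let $M$ and $Q$ be any sets of centroids of positive cost. Then for all $x\in X$,
\begin{equation}\label{main:eq}
\min\left\{1,\frac{V(Q)}{V(M)}\right\}\psi^{(Q)}_x\ \le\ \pi^{(M)}_x .
\end{equation}
\end{theorem}

Positive costs are assumed only so that $\psi$ and $\pi$ are defined. Before the proof, we recall how the theorem yields the overhead bounds of \cite{CCK18}.

\begin{corollary}\label{alpha:coro}
For $\alpha\ge1$, the family $\calQ=\{Q\mid V(Q)\ge V(M)/\alpha\}$ has $h(\calQ)\le\alpha(8\rho^2|M|+2\rho)$.
\end{corollary}
\begin{proof}
By \eqref{main:eq}, $\psi_x^{(Q)}\le\alpha\pi_x^{(M)}$ for all $Q\in\calQ$. The first term of the maximum in \eqref{pi:eq} sums to $2\rho$ over $X$, and the second sums to $8\rho^2$ over each nonempty cluster.
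\end{proof}

\begin{corollary}
If the infimum $V^*$ of the costs of $k$-subsets of $\calM$ is positive, then the family of all $k$-subsets has overhead at most $8\rho^2k+2\rho$.
\end{corollary}
\begin{proof}
For $\alpha>1$, apply Corollary~\ref{alpha:coro} to a $k$-subset $M$ with $V(M)\le\alpha V^*$. Then let $\alpha\to1$.
\end{proof}

\section{Proof of the one2all Theorem}\label{proof:sec}

\begin{proof}
Fix $x\in X_m$, and put $U=\max\{V(M),V(Q)\}$ and $r=2U/w(X_m)$.

Some $y\in X_m$ is within distance $r$ of both $m$ and a point $q\in Q$. Otherwise, every point of $X_m$ would be farther than $r$ from $M$ or from $Q$, giving $V(M)+V(Q)>r\,w(X_m)=2U$.

Applying \eqref{max:eq} to $m,y,q$ gives $d_{mq}\le2\rho r$. Applying it to $x,m,q$ then gives
\[
d_{xQ}\ \le\ d_{xq}\ \le\ \max\{2\rho\,d_{xM},\ 4\rho^2r\}.
\]
Multiply by $w_x/U$. The left side becomes the left side of \eqref{main:eq}, which is at most $1$. The right side becomes at most the maximum in \eqref{pi:eq}, since $U\ge V(M)$ and $r/U=2/w(X_m)$.
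\end{proof}

\subsection{Comparison with averaging}

In our notation, the argument of \cite{VX12,BFL16,BLK17} runs as follows. One first extends \eqref{sum:eq} to distances from a set, obtaining $d_{aQ}\le\rho(d_{ab}+d_{bQ})$. This is needed because the nearest member of $Q$ varies over the cluster. One then applies the extension at every $y\in X_m$ and takes the weighted sum:
\[
w(X_m)\,d_{mQ}\ \le\ \rho\sum_{y\in X_m}w_y(d_{my}+d_{yQ})\ \le\ \rho\,(V(M)+V(Q))\ \le\ 2\rho U .
\]
A further application gives $d_{xQ}\le\rho d_{xM}+2\rho^2U/w(X_m)$. Finally, one bounds this sum by twice its larger term and multiplies by $w_x/U$.

Both proofs compare the weight of the cluster with $V(M)+V(Q)$, and both end with the same normalization. Both also bound a sum by twice a maximum, which we do in passing from \eqref{sum:eq} to \eqref{max:eq}. They differ in how much geometry they use.
\begin{itemize}
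\item For a given $x$, averaging combines $|X_m|+1$ point-to-set triangle inequalities. Our proof uses two point-to-point inequalities on four points, whatever the sizes of $X$ and $Q$.
\item Averaging takes a linear combination of triangle inequalities. Our proof substitutes one into the other, which needs only monotonicity. If $d_{ac}\le\varphi(\max\{d_{ab},d_{bc}\})$ for an arbitrary nondecreasing $\varphi$, the same lines give $d_{xQ}\le\max\{\varphi(d_{xM}),\varphi(\varphi(r))\}$.
\end{itemize}

Under \eqref{sum:eq}, averaging proves the theorem with $4\rho^2$ in place of $8\rho^2$. This improvement is also available here. Our pigeonhole step in fact yields a point with $d_{ym}+d_{yq}\le r$, for the same reason as before. Using \eqref{sum:eq} in the first triangle then gives $d_{mq}\le\rho r$, which halves the second term.

\section{Tightness}\label{tight:sec}

We first show that the theorem does not follow from the triangle inequality on a single triple, even when there are only four points.

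\begin{lemma}[one triangle is not enough]
Let $\rho\ge1$, $X=\{x,y\}$, $M=\{m\}$, and $Q=\{q\}$, where the four points are distinct. For each triple of these points, there are weights and positive symmetric distances for which the triple is a metric space and \eqref{main:eq} fails.
\end{lemma}
\begin{proof}
Take $w_x=\delta$ and $w_y=1$. Give the quadrilateral $x,m,y,q$ the sides $d_{xm}=d_{my}=d_{yq}=1$ and $d_{qx}=9\rho^2$. Its diagonals do not appear in \eqref{main:eq}. After division by $\delta$, the left side of \eqref{main:eq} tends to $9\rho^2$ and the right side to $8\rho^2$ as $\delta\to0$, so the inequality fails for small $\delta$. Each triple spans two sides and one diagonal. Setting that diagonal equal to the longer of the two sides makes the triple a metric space.
\end{proof}

Section~\ref{proof:sec} proves Theorem~\ref{main:thm} in every space that satisfies \eqref{max:eq}. In that generality the proof loses nothing in the constants.

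\begin{lemma}[optimal constants]
For every $\rho\ge1$, if either of the constants $2\rho$ and $8\rho^2$ in \eqref{pi:eq} is decreased, then \eqref{main:eq} fails in some space that satisfies \eqref{max:eq}.
\end{lemma}
\begin{proof}
Let $\kappa=2\rho$, $s\ge1$, $t=\max\{s,\kappa\}$, and $0<\delta<1$. Take $X=\{x,y,z\}$, $M=\{m\}$, and $Q=\{q\}$, with weights $w_x=\delta$ and $w_y=w_z=1$, and distances
\begin{gather*}
d_{ym}=d_{zq}=d_{yz}=1,\qquad d_{yq}=d_{zm}=\delta,\qquad d_{mq}=\kappa,\\
d_{xm}=s,\qquad d_{xy}=d_{xz}=t,\qquad d_{xq}=\kappa t .
\end{gather*}
Listing the longest side first, the four triangles that avoid $x$ have sides $(1,1,\delta)$ or $(\kappa,1,\delta)$. The six that contain $x$ have sides
\[
(t,t,1),\quad(t,s,1),\quad(t,s,\delta),\quad(\kappa t,t,1),\quad(\kappa t,t,\delta),\quad(\kappa t,s,\kappa).
\]
Since $t\le\kappa s$, they all satisfy \eqref{max:eq}.

Suppose \eqref{main:eq} always holds with constants $A$ and $B$ in place of $2\rho$ and $8\rho^2$. As $\delta\to0$, both costs tend to $1$ and $w(X_m)$ tends to $2$. Dividing \eqref{main:eq} by $\delta$ and taking the limit gives
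\[
\kappa\max\{s,\kappa\}\le\max\{As,\ B/2\}.
\]
Letting $s\to\infty$ forces $A\ge\kappa=2\rho$. If $A=\kappa$, then $s=1$ forces $B\ge2\kappa^2=8\rho^2$, because $\kappa^2>\kappa$.
\end{proof}

\section{Conclusion}

The one2all theorem follows from one well-chosen point per cluster and two triangles. The proof also explains the constants. Each triangle contributes a factor of $2\rho$, and asking one point to be close to two sets of centroids contributes a factor of $2$. This gives $2\rho$ and $2(2\rho)^2=8\rho^2$, which are the best possible under \eqref{max:eq}.

\begin{thebibliography}{99}

\bibitem{BLK17}
O.~Bachem, M.~Lucic, and A.~Krause.
Practical coreset constructions for machine learning.
arXiv:1703.06476, 2017.

\bibitem{BV26}
C.~Boldrin and F.~Vandin.
Sensitivity sampling with predictions for $k$-means clustering.
arXiv:2607.04949, 2026.

\bibitem{BFL16}
V.~Braverman, D.~Feldman, and H.~Lang.
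New frameworks for offline and streaming coreset constructions.
arXiv:1612.00889, 2016.

\bibitem{CCK15}
S.~Chechik, E.~Cohen, and H.~Kaplan.
Average distance queries through weighted samples in graphs and metric spaces: High scalability with tight statistical guarantees.
In \emph{APPROX/RANDOM}, 2015. arXiv:1503.08528.

\bibitem{Cohen15}
E.~Cohen.
Multi-objective weighted sampling.
arXiv:1509.07445, 2015.

\bibitem{CCK18}
E.~Cohen, S.~Chechik, and H.~Kaplan.
Clustering small samples with quality guarantees: Adaptivity with one2all pps.
In \emph{AAAI}, 2018. arXiv:1706.03607.

\bibitem{FLV08}
P.~Fraigniaud, E.~Lebhar, and L.~Viennot.
The inframetric model for the Internet.
In \emph{INFOCOM}, 2008.

\bibitem{LS10}
M.~Langberg and L.~J. Schulman.
Universal $\epsilon$-approximators for integrals.
In \emph{SODA}, 2010.

\bibitem{PSS26}
M.~Prabhu, C.~Schwiegelshohn, and S.~Shyam.
Approximation preserving coresets.
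arXiv:2606.17316, 2026.

\bibitem{VX12}
K.~Varadarajan and X.~Xiao.
On the sensitivity of shape fitting problems.
In \emph{FSTTCS}, 2012. arXiv:1209.4893.

\end{thebibliography}

\end{document}
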